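\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}\,}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Def}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[An inverse theorem on moderate deviations]
{An inverse theorem on moderate deviations for the $L_1$-norm of kernel
density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what a zone of normal convergence for the centered $L_1$-norm of a
kernel density estimator implies about the sampled distribution. Let
$0<\alpha<1/6$. Under a weak moment condition, normal convergence in the zone
$o(h_n^{-\alpha})$ holds if and only if there is a density whose square root
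lies in the Besov space $B^{\alpha}_{2,\infty}$. The central limit theorem with
the distribution-free variance holds if and only if the distribution function
is smooth in $L_1$ in the sense of Zygmund, which is true for some singular
laws. Both results rest on an identity showing that the distribution-free
variance is the least possible one. The excess over it, integrated over the
logarithm of the bandwidth, is comparable to the entropy of the distribution
relative to Lebesgue measure.
\end{abstract}

\subjclass{Primary 60F10; secondary 60F05, 62G07, 28A80}

\maketitle

\noindent Consider independent real random variables $X,X_1,X_2,\ldots$ with a
common distribution $\mu$ and distribution function $F$. If $\mu$ has a
density, we call it $f$. Fix a bounded Borel function $K$ which vanishes outside
$[-1/2,1/2]$ and has integral one. For a function $\psi$ and $h>0$, write
$\psi_h(x)=h^{-1}\psi(x/h)$. The norm of $L_p(\R)$ is $\|\cdot\|_p$, and
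$\|\cdot\|=\|\cdot\|_1$. Given bandwidths $h_n\to0$, put
\[
f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i),\qquad
\xi_n=\sqrt n\,\big(\|f_n-\E f_n\|-\E\|f_n-\E f_n\|\big).
\]
Throughout, $Z$ is a standard normal variable with distribution function $\Phi$.

The study of the limit law of the $L_1$-error was proposed by Devroye and
Gy\"orfi \cite{dg}. The first central limit theorems, due to Cs\"org\H{o} and
Horv\'ath \cite{ch} and Horv\'ath \cite{ho}, needed a regular density. Using
the Poissonization method of Beirlant and Mason \cite{bm}, Mason removed all
conditions on $f$, and Gin\'e, Mason and Zaitsev \cite{gmz} obtained a
functional version of his result. For moderate deviations on the logarithmic
scale, see Gao \cite{gao}.

\begin{theorem}[Mason, see {\cite[Theorem 8.9]{el}}]\label{t1}
Suppose that $\mu$ has a density and $nh_n^2\to\infty$. Then
$\xi_n\to_d\sigma Z$ and $\Var\xi_n\to\sigma^2$, where
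\begin{gather*}
\sigma^2=\|K^2\|\int_{-1}^1\varphi(\rho(t))\,dt,\qquad
\rho(t)=\frac1{\|K^2\|}\int K(u)K(u+t)\,du,\\
\varphi(r)=\frac2\pi\big(r\arcsin r+\sqrt{1-r^2}-1\big).
\end{gather*}
\end{theorem}

Here $\varphi(r)$ is the covariance of the absolute values of two standard
normal variables with correlation $r$. Zaitsev \cite{z1} found zones of
$x_n\ge0$ in which
\begin{equation}\label{md}
\frac{\P\{\xi_n>\sigma x_n\}}{1-\Phi(x_n)}\to1
\quad\text{and}\quad
\frac{\P\{\xi_n<-\sigma x_n\}}{\Phi(-x_n)}\to1 .
\end{equation}
In \cite{z2} he computed these zones for densities with power-type zeroes,
poles and tails. They depend on the orders of the singularities and on the
H\"older exponent of $f$. All these conditions are sufficient ones, and we know
of no converse.

Our question is the inverse one: what does \eqref{md} say about $\mu$? For sums
of independent variables, such questions go back to Linnik, and the answers are
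conditions on moments (see \cite{il}). For $\xi_n$ the answer is a smoothness
condition. Let $d(f,g)=\|\sqrt f-\sqrt g\|_2$ be the Hellinger distance, and let
\[
\omega(h)=\sup_{|t|\le h}d\big(f,f(\cdot+t)\big).
\]
For $0<\alpha<1$, the relation $\omega(h)=O(h^\alpha)$ means that
$\sqrt f\in B^\alpha_{2,\infty}$.

\begin{theorem}\label{t2}
Let $F$ be continuous, $0<\alpha<1/6$, and $\E|X|^q<\infty$ for some
$q>2\alpha/(1-2\alpha)$. Assume that $nh_n^2\to\infty$ and
$\liminf h_{n+1}/h_n>0$. The following are equivalent:
\begin{enumerate}
\item[(a)] relations \eqref{md} hold whenever $0\le x_n=o(h_n^{-\alpha})$;
\item[(b)] $\limsup\P\{\xi_n>\sigma x_n\}/(1-\Phi(x_n))\le1$ whenever
$0\le x_n=o(h_n^{-\alpha})$;
\item[(c)] $\mu$ has a density, and $\omega(h)=O(h^\alpha)$ as $h\to0$.
\end{enumerate}
The implication {\rm(c)}$\Rightarrow${\rm(a)} does not need the condition on
$h_{n+1}/h_n$. It also holds for $\alpha=1/6$ if $f\in L_{3/2}(\R)$.
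\end{theorem}

One may take $q=1/2$ for all $\alpha<1/6$. Condition (c) involves neither the
kernel nor the bandwidths. The exponent $1/6$ is that of Cram\'er's zone for a
sum of $1/h_n$ terms, and we prove no converse for $\alpha\ge1/6$. At the other
end, $\alpha=0$, we obtain the exact domain of validity of Theorem \ref{t1}
among continuous laws.

\begin{theorem}\label{t3}
Let $F$ be continuous and $nh_n\to\infty$. Each of the relations
$\xi_n\to_d\sigma Z$ and $\Var\xi_n\to\sigma^2$ is equivalent to
\begin{equation}\label{zyg}
\|F(\cdot+th_n)-2F+F(\cdot-th_n)\|=o(h_n)\quad\text{for every }t>0.
\end{equation}
If $\liminf h_{n+1}/h_n>0$, then \eqref{zyg} is equivalent to
$\|F(\cdot+h)-2F+F(\cdot-h)\|=o(h)$ as $h\to0$.
\end{theorem}

The last condition is the $L_1$ form of Zygmund's smoothness \cite{zyg}. It
holds for all absolutely continuous laws and for some singular ones
(Example 4).

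Both theorems come from an extremal property of $\sigma^2$. For $h>0$, set
\begin{gather*}
\Gamma(x,y)=\E K_h(x-X)K_h(y-X),\qquad s(x)=\sqrt{\Gamma(x,x)},\qquad
r(x,y)=\frac{\Gamma(x,y)}{s(x)s(y)},\\
V(h)=\iint s(x)s(y)\,\varphi(r(x,y))\,dx\,dy,\qquad \Delta(h)=V(h)-\sigma^2,
\end{gather*}
with $0/0=0$. Thus $V(h)$ is the integral of $\cov(|W_x|,|W_y|)$ for a centered
Gaussian process $W$ with covariance $\Gamma$. In \cite{gmz,z1,z2} such
integrals are compared with $\sigma^2$ through the absolute difference of the
integrands. We shall see that the first-order terms cancel exactly and that the
remainder is nonnegative.

\begin{theorem}\label{t4}
For every distribution $\mu$ and every $h>0$,
\[
\sigma^2\le V(h)\le(1-2/\pi)\,\|K\|^2 .
\]
For $0<\alpha\le1$, the relation $\Delta(h)=O(h^{2\alpha})$ is equivalent to
condition {\rm(c)}. If $F$ is continuous and $nh_n\to\infty$, then
$\Var\xi_n-V(h_n)\to0$ and $\xi_n/\sqrt{V(h_n)}\to_dZ$.
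\end{theorem}

The excess $\Delta$ also measures how singular $\mu$ is. Write
\[
p_j(h)=\mu[jh,(j+1)h),\qquad \Def(h)=\sum_jp_j(h)\log\frac{p_j(h)}h .
\]

\begin{theorem}\label{t5}
Let $K$ have bounded variation. There are $c,C>0$, depending only on $K$, such
that for every $\mu$ on $[0,1]$ and $0<b\le1$,
\[
c\,\Def(b)-C\le\int_b^1\Delta(h)\,\frac{dh}h\le C\,\Def(b)+C .
\]
\end{theorem}

In particular, $\int_0^1\Delta(h)\,dh/h<\infty$ if and only if $\mu$ has a
density with $\int f\log f<\infty$. If $\mu$ has information dimension
$\beta$, that is, $\Def(b)=(1-\beta+o(1))\log(1/b)$, then the logarithmic
averages of $\Delta$ lie asymptotically between $c(1-\beta)$ and $C(1-\beta)$.

We first estimate $\Delta$ and then pass to $\xi_n$. The letters $c,C$ denote
positive constants. In Lemmas \ref{l1}, \ref{l2} and \ref{l4} they depend only
on $K$, as do the constants in $O(\cdot)$. The quantities $V(h)$, $p_j(h)$,
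$\omega(h)$ and $\xi_n$ do not change when $(X,h)$ is replaced by $(X/h,1)$, so
in estimates involving one bandwidth we take $h=1$. We write $k=\|K^2\|$,
$s_t(x)=s(x+t)$ and $r_t(x)=r(x,x+t)$.

Since $\varphi'(r)=\frac2\pi\arcsin r$, the function
\[
D(r,\rho)=\varphi(r)-\varphi(\rho)-\varphi'(\rho)(r-\rho)
\]
satisfies
\begin{equation}\label{D1}
(r-\rho)^2/\pi\le D(r,\rho)\le2|r-\rho| .
\end{equation}
If $r=\cos\beta$ and $\rho=\cos\beta_0$ with $\beta,\beta_0\in[0,\pi]$, then
$D=\frac2\pi\int_{\beta_0}^\beta(u-\beta_0)\sin u\,du$. Also
$D\le\frac2\pi|\beta-\beta_0||r-\rho|$, and
$|r-\rho|\ge\pi^{-1}|\beta-\beta_0|\sin\beta_0$ by the concavity of the sine.
Hence
\begin{equation}\label{D2}
D(r,\rho)\le\frac{(\beta-\beta_0)^2}\pi,\qquad
D(r,\rho)\le\frac{2(r-\rho)^2}{\sqrt{1-\rho^2}} .
\end{equation}

\begin{lemma}\label{l1}
For every distribution $\mu$,
\[
\Delta(1)=\int_{-1}^1\bigg(\frac{1-\sqrt{1-\rho^2(t)}}\pi\,\|s_t-s\|_2^2
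+\int ss_t\,D(r_t,\rho(t))\,dx\bigg)dt .
\]
\end{lemma}

\begin{proof}
Fix $t$ and let $\rho=\rho(t)$. By Fubini's theorem, $\int s^2=k$ and
$\int ss_tr_t=k\rho$, whatever $\mu$ is. Moreover,
$\int ss_t=k-\frac12\|s_t-s\|_2^2$. Multiply the equality
\[
\varphi(r_t)=\varphi(\rho)-\rho\varphi'(\rho)+r_t\varphi'(\rho)+D(r_t,\rho)
\]
by $ss_t$ and integrate in $x$. This gives
\[
\int ss_t\varphi(r_t)=k\varphi(\rho)
+\tfrac12\big(\rho\varphi'(\rho)-\varphi(\rho)\big)\|s_t-s\|_2^2
+\int ss_tD(r_t,\rho).
\]
Now use $\rho\varphi'(\rho)-\varphi(\rho)=\frac2\pi(1-\sqrt{1-\rho^2})$ and
integrate over $|t|\le1$. For $|t|>1$ we have $r_t=0$.
\end{proof}

Introduce the probability densities $G=K^2/k$ and $g_h=\mu*G_h$. For $h=1$ we
have $s^2=kg_1$.

\begin{lemma}\label{l2}
For every distribution $\mu$ the following hold.
\begin{enumerate}
\item[(i)] $d(g_h,g_h(\cdot+t))\le C(1+|t|/h)\,\Delta^{1/2}(h)$.
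\item[(ii)] If $1\le h/h'\le L$, then
$d(g_h,g_{h'})\le CL\,(\Delta^{1/2}(h)+\Delta^{1/2}(h'))$.
\item[(iii)] If $b_j\to0$, $1\le b_j/b_{j+1}\le L$ and
$\sum_{j\ge0}\Delta^{1/2}(b_j)<\infty$, then $\mu$ has a density and
$\omega(b_0)\le CL\sum_{j\ge0}\Delta^{1/2}(b_j)$.
\item[(iv)] If $\mu$ has a density, then $\Delta(h)\le C\omega^2(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $N(t)=\|s_t-s\|_2$ is even and subadditive. Choose $t_0>0$
with $\rho\ge1/2$ on $[-t_0,t_0]$. By Lemma \ref{l1},
$\int_{-t_0}^{t_0}N^2\le C\Delta(1)$. Averaging $N(t)\le N(u)+N(t-u)$ over
$u\in[0,t_0]$, we get $N(t)\le C\Delta^{1/2}(1)$ for $0\le t\le t_0$.
Subadditivity covers all other $t$.

(ii) By (i) and the convexity of $d^2$,
\[
d(g_h,g_h*G_{h'})\le C\Delta^{1/2}(h),\qquad
d(g_{h'},g_{h'}*G_h)\le CL\,\Delta^{1/2}(h').
\]
The two convolutions coincide.

(iii) By (ii), $\sqrt{g_{b_j}}$ converges in $L_2$. Since $g_{b_j}\to\mu$
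weakly, the square of the limit is a density $f$ of $\mu$. Sum the bounds (ii)
to estimate $d(f,g_{b_0})$, and apply (i).

(iv) Let $h=1$ and $v=\sqrt f$. Since
$s(x+t)=\|K(x-\cdot)\,v(\cdot+t)\|_2$, we have
$\|s_t-s\|_2^2\le k\omega^2(1)$ for $|t|\le1$. If $s(x)>0$, let
$\gamma(x)\in[0,\pi/2]$ be the angle in $L_2(\R)$ between $K(x-\cdot)v$ and
$K(x-\cdot)$. Otherwise put $\gamma(x)=0$. Then
\[
s^2(x)\sin^2\gamma(x)=\frac1{2k}\iint K^2(y)K^2(y')
\big(v(x-y)-v(x-y')\big)^2dy\,dy',
\]
so $\int s^2\gamma^2\le C\omega^2(1)$. Now $\arccos r_t(x)$ is the angle
between $K(x-\cdot)v$ and $K(x+t-\cdot)v$, while $\arccos\rho(t)$ is the angle
between $K(x-\cdot)$ and $K(x+t-\cdot)$. By the triangle inequality for angles
and \eqref{D2},
\[
ss_tD(r_t,\rho(t))\le ss_t\big(\gamma^2+\gamma^2(\cdot+t)\big).
\]
Since $ss_t\le2\min\{s^2,s_t^2\}+(s_t-s)^2$, the integral of the right-hand
side is at most $C\omega^2(1)$. It remains to apply Lemma \ref{l1}.
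\end{proof}

To compare $\xi_n$ with a normal variable of variance $V(h_n)$, we need an
estimate which allows degenerate covariance matrices. We prove it by a
Lindeberg-type interpolation.

\begin{lemma}\label{l3}
Let $S$ be a centered compound Poisson vector in $\R^2$ whose L\'evy measure
$\Theta$ has mass at most $\lambda$ and is carried by $\{|y|\le M\}$. Let $W$ be
a centered Gaussian vector with the same covariance matrix $\Sigma$. If
$H(y)=|y_1y_2|$ or $H(y)=|y_1|\,y_2$, then
\[
|\E H(S)-\E H(W)|\le C(M)\min\{\lambda,\lambda^{2/3}\}.
\]
\end{lemma}

\begin{proof}
The bound $|H(y)|\le|y|^2$ settles the case $\lambda\le1$. Let $\lambda>1$. We
work in the range of $\Sigma$, which carries $\Theta$ and on which $\Sigma$ is
invertible. Let $S(t)$ and $W(t)$ be independent L\'evy processes with $S(1)=S$
and $W(1)=W$, and let $H_t(x)=\E H(x+W(1-t))$. For $t<1$,
\[
\frac d{dt}\E H_t(S(t))=\int\E\big[H_t(\cdot+y)-H_t-\partial_yH_t
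-\tfrac12\partial_y^2H_t\big](S(t))\,\Theta(dy).
\]
We have $|H(x)-H(x')|\le(|x|+|x'|)|x-x'|$. Put one derivative on $H$ and two on
the Gaussian density. For $|y|\le M$ this gives
\[
|\partial_y^3H_t(x)|\le C(M)\,\frac{\langle\Sigma^{-1}y,y\rangle}{1-t}\,
\big(|x|+\sqrt\lambda\big).
\]
As $\int\langle\Sigma^{-1}y,y\rangle\,\Theta(dy)\le2$, the derivative in $t$ is
at most $C(M)\sqrt\lambda/(1-t)$ in absolute value. Integrate up to
$t=1-1/\lambda$. For this $t$, the vectors $S(t)+W(1-t)$ and $S$ differ by at
most $C(M)$ in mean square, so the corresponding expectations of $H$ differ by
at most $C(M)\sqrt\lambda$. The total is
$C(M)\sqrt\lambda\,(1+\log\lambda)\le C(M)\lambda^{2/3}$.
\end{proof}

Define
\[
a(h)=\Big(\sum_jp_j^{3/2}(h)\Big)^{1/3},\qquad
\tau_n=\sum_jp_j(h_n)\min\big\{1,(np_j(h_n))^{-1/3}\big\},
\]
and $\eps_n=a(h_n)+\sqrt{\tau_n}$. The next lemma uses familiar tools:
Poissonization \cite{ho,bm}, Heinrich's factorization for $1$-dependent sums
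\cite{he} (his method is also used in \cite{z1}), Fourier inversion in the
sample size as in Holst \cite{hol}, and Cram\'er's change of measure. General
Cram\'er-type bounds under local dependence, which suit the Poissonized norm
with its exact variance, were recently obtained by Cai, Zhang and Zhang
\cite{czz}. We need a fixed sample size and the variance $V(h_n)$, so we give a
complete proof.

\begin{lemma}\label{l4}
Let $\mu$ be arbitrary, $\eps_n\le c$ and $V=V(h_n)$. For complex $z$ with
$|z|\le c/\eps_n$,
\begin{equation}\label{lap}
\E e^{z\xi_n}=e^{Vz^2/2}\Big(1+O\big((1+|z|)^2\tau_n
+(1+|z|)^3\eps_n^3\big)\Big).
\end{equation}
Moreover, $\Var\xi_n=V+O(\eps_n^2)$, and for $0\le x\le c/\eps_n$,
\begin{equation}\label{tail}
\P\{\pm\xi_n>x\sqrt V\}=(1-\Phi(x))\big(1+O((1+x)\eps_n)\big).
\end{equation}
\end{lemma}

\begin{proof}
Take $h_n=1$, write $\tau,\eps,p_j$ for $\tau_n,\eps_n,p_j(1)$, and call the
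intervals $[j,j+1)$ cells. Note that $p_j\le\eps^2$ and
$\eps^2\ge\tau\ge n^{-1/3}$. By Lemma \ref{l1}, $V\ge\sigma^2>0$. Since
$\varphi$ is even and convex with $\varphi(0)=0$,
\begin{equation}\label{Vup}
V\le\varphi(1)\iint|\Gamma|\le(1-2/\pi)\|K\|^2 .
\end{equation}
Let $\Pi$ be a Poisson process with intensity $n\mu$, and let $N=\Pi(\R)$. Put
\[
S_x=\int K(x-u)\,(\Pi-n\mu)(du),\qquad T=\int|S_x|\,dx,
\]
$\eta=(T-\E T)/\sqrt n$ and $\nu=(N-n)/\sqrt n$. Given $N=n$, the variable $T$
is distributed as $n\|f_n-\E f_n\|$.

Suppose that $U$ depends only on the restriction of $\Pi$ to a set $B$ and
changes by at most $L$ when a point is added. Then
\begin{equation}\label{conc}
\E e^{y(U-\E U)}\le\exp\{n\mu(B)L^2y^2\},\qquad -1/L\le y\le1/L
\end{equation}
(cf.\ Wu \cite{wu}). This is Bennett's inequality for the Doob martingale of
$U$, whose jumps are at most $L$ and whose predictable variation is at most
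$n\mu(B)L^2$. In particular,
\begin{equation}\label{conc2}
\E\exp\big\{|U-\E U|/(L\sqrt{n\mu(B)})\big\}\le2e\quad\text{if }n\mu(B)\ge1 .
\end{equation}

\emph{Step 1: second moments.} Let $N_x=\Pi[x-\frac12,x+\frac12]$. We have
\[
\Var T=\iint_{|x-y|\le1}\cov(|S_x|,|S_y|)\,dx\,dy,\qquad
\cov(T,N)=\int\cov(|S_x|,N_x)\,dx .
\]
Apply Lemma \ref{l3} with $\lambda=2n\mu[x-\frac32,x+\frac32]$ to three
vectors: $(S_x,S_y)$, the vector with the same marginals and independent
coordinates, and $(S_x,N_x-\E N_x)$. The Gaussian counterparts of the two
integrals are $nV$ and $0$. Since
$\int\min\{\lambda,\lambda^{2/3}\}\,dx\le Cn\tau$, we obtain
\begin{equation}\label{mom}
\E\eta^2=V+O(\tau),\qquad \E\eta\nu=O(\tau),\qquad \E\nu^2=1 .
\end{equation}

\emph{Step 2: small frequencies.} We show that there is $c_1>0$ such that, for
complex $z$ and real $w$ with $|z|,|w|\le c_1/\eps$,
\begin{equation}\label{small}
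\E e^{z\eta+\ii w\nu}=\exp\Big\{\frac{Vz^2-w^2}2
+O\big((|z|+|w|)^2\tau+(|z|+|w|)^3\eps^3\big)\Big\}.
\end{equation}
Going from left to right, group the cells into blocks $I_1,\dots,I_m$. Close a
block as soon as its mass reaches $1/n$, and join the final remainder to the
last block. Then $m\le n$, and $1/n\le\mu(I_l)\le2/n+p_j$ for some cell $j$ of
$I_l$. The numbers $q_l=\mu(I_{l-1}\cup I_l\cup I_{l+1})$ therefore satisfy
$\sum q_l^{3/2}\le C(a^3(1)+n^{-1/2})\le C\eps^3$.

Write $z\eta+\ii w\nu=\sum\zeta_l$, where
\[
\sqrt n\,\zeta_l=z\int_{I_l}(|S_x|-\E|S_x|)\,dx
+\ii w\big(\Pi(I_l)-n\mu(I_l)\big).
\]
The $\zeta_l$ are centered and $1$-dependent. By \eqref{conc2},
$\E e^{|\zeta_l|/b_l}\le2e$ with $b_l=\|K\|(|z|+|w|)\sqrt{q_l}$. Let
$u_l=e^{\zeta_l}-1$ and $v_l=(\E|u_l|^2)^{1/2}$. If $c_1$ is small, then
$v_l\le Cb_l\le1/6$ and
\[
\E u_l=\tfrac12\E\zeta_l^2+O(b_l^3),\qquad
\E u_lu_{l-1}=\E\zeta_l\zeta_{l-1}+O(b_l^3+b_{l-1}^3).
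\]
Put $M_l=\E\prod_{j\le l}(1+u_j)$ and $M_0=M_{-1}=1$. Expand the product
according to the length $j$ of the run of factors $u$ which ends at $l$. By
$1$-dependence, the ratios $R_l=M_l/M_{l-1}$ satisfy
\[
R_l-1=\sum_{j=1}^l\frac{\E u_l\cdots u_{l-j+1}}{R_{l-1}\cdots R_{l-j}} .
\]
Separating even and odd indices and using Cauchy's inequality, we get
$|\E u_l\cdots u_{l-j+1}|\le v_l\cdots v_{l-j+1}$. By induction,
$|R_l-1|\le3v_l\le1/2$, so no $M_l$ vanishes. The terms with $j\ge3$ sum to
$O(b_lb_{l-1}b_{l-2})$. Hence
\[
\log R_l=\tfrac12\E\zeta_l^2+\E\zeta_l\zeta_{l-1}
+O(b_l^3+b_{l-1}^3+b_{l-2}^3),
\]
where terms with nonpositive index are zero. Summing over $l$ and using
\eqref{mom}, we arrive at \eqref{small}.

\emph{Step 3: large frequencies.} We show that if $c$ is small, $|z|\le c/\eps$
and $c_1/\eps\le|w|\le\pi\sqrt n$, then for some $c_2>0$,
\begin{equation}\label{large}
\big|e^{-Vz^2/2}\,\E e^{z\eta+\ii w\nu}\big|\le
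C(\eps w)^{-2}e^{-c_2/\eps^2}.
\end{equation}
Going from left to right, collect cells until their mass reaches $\eps^2$, skip
one cell, and repeat. This gives intervals $J_1,\dots,J_{m'}$, where
$m'=\lfloor1/(3\eps^2)\rfloor$, with $\eps^2\le\mu(J_l)\le2\eps^2$. Let
$\mathbf E'$ denote expectation given $\Pi$ outside $\bigcup J_l$.

No interval $[x-\frac12,x+\frac12]$ meets two of the $J_l$. Hence
$\eta=\mathbf E'\eta+\sum\eta_l$, where, conditionally, $\eta_l$ is a centered
function of $\Pi|_{J_l}$ which changes by at most $\|K\|/\sqrt n$ when a point
is added. Put $\theta=w/\sqrt n$, $N_l=\Pi(J_l)$,
$\lambda_l=n\mu(J_l)\ge1$ and
$\chi_l=\mathbf E'e^{z\eta_l+\ii\theta N_l}$. By \eqref{conc2}, we have
$\mathbf E'|e^{z\eta_l}|^2\le C$ and, for small $c$,
\[
|\chi_l|\le e^{-\lambda_l(1-\cos\theta)}+\mathbf E'|e^{z\eta_l}-1|
\le e^{-2c_1^2/\pi^2}+C|z|\eps\le e^{-c_1^2/\pi^2}.
\]
Let $\eta_l^+$ be the value of $\eta_l$ after adding an independent point with
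law $\mu(\,\cdot\mid J_l)$. Mecke's formula gives
\[
\lambda_l(e^{\ii\theta}-1)\chi_l
=\mathbf E'(N_l-\lambda_l)e^{z\eta_l+\ii\theta N_l}
-\lambda_le^{\ii\theta}\,\mathbf E'e^{\ii\theta N_l}
\big(e^{z\eta_l^+}-e^{z\eta_l}\big).
\]
The right-hand side is
$O(\sqrt{\lambda_l}+\lambda_l|z|/\sqrt n)=O(\sqrt{\lambda_l})$, so that
$|\chi_l|\le C/(\eps|w|)$. Use this bound for two values of $l$ and the previous
bound for the others. By Jensen's inequality and \eqref{conc},
$\E|e^{z\mathbf E'\eta}|\le e^{C|z|^2}$. Conditional independence now yields
\eqref{large}, provided $c$ is small compared with $c_1$.

\emph{Step 4: conditioning.} We have
\[
\E\big[e^{z\eta};N=n\big]=\frac1{2\pi\sqrt n}
\int_{|w|\le\pi\sqrt n}\E e^{z\eta+\ii w\nu}\,dw .
\]
The error term in \eqref{small} is bounded, because $\tau\le\eps^2$. By
\eqref{small} and \eqref{large}, the integral equals $\sqrt{2\pi}$ times an
expression of the form on the right of \eqref{lap}. Dividing by the same formula
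with $z=0$, we get \eqref{lap} with $\E[e^{z\eta}\mid N=n]$ on the left.
Cauchy's formula on $|z|=1$ shows that the conditional mean of $\eta$ is
$O(\tau+\eps^3)$ and that its conditional variance is $V+O(\tau+\eps^3)$.
Centering proves \eqref{lap} and the assertion about $\Var\xi_n$.

\emph{Step 5: tails.} Let $Y=\pm\xi_n/\sqrt V$ and
$M(z)=e^{-z^2/2}\,\E e^{zY}$. By \eqref{lap}, $M$ is bounded on a disc of
radius $c/\eps$. So $|M'|\le C\eps$ on a disc of half that radius. Decreasing
$c$, we have $M(x)=1+O(x\eps)\ge1/2$ for $0\le x\le c/\eps$. Let $Q$ be the
distribution function of $Y-x$ under the measure
$e^{xY}d\P/\E e^{xY}$. Its characteristic function is
\[
e^{-t^2/2}M(x+\ii t)/M(x)=e^{-t^2/2}(1+O(\eps|t|)),\qquad|t|\le c/\eps .
\]
Esseen's inequality gives $\sup|Q-\Phi|\le C\eps$. Therefore
\[
\P\{Y>x\}=M(x)e^{-x^2/2}\int_{(0,\infty)}e^{-xy}\,dQ(y)
=M(x)\big(1-\Phi(x)+O(\eps e^{-x^2/2})\big),
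\]
which is \eqref{tail}.
\end{proof}

The next lemma turns an excess of variance into a failure of \eqref{md}.

\begin{lemma}\label{l5}
Write $\Delta_n=\Delta(h_n)$. Suppose that, along a subsequence,
$\Delta_n\to0$, $\tau_n=o(\Delta_n)$ and $a^2(h_n)=O(\Delta_n)$. Then for every
$\theta>0$, along this subsequence,
\[
\limsup\ \sup_{0\le x\le\theta\Delta_n^{-1/2}}
\frac{\P\{\xi_n>\sigma x\}}{1-\Phi(x)}>1 .
\]
\end{lemma}

\begin{proof}
Assume the contrary. Let $\lambda=\beta\Delta_n^{-1/2}\to\infty$, where
$0<\beta\le\sigma\theta/(4\|K\|^2)$ is fixed. The bounded difference inequality
gives $\P\{\xi_n>y\}\le\exp\{-y^2/(2\|K\|^2)\}$ for $y>0$, see Devroye
\cite{dev}. For $y>\sigma\theta\Delta_n^{-1/2}$ this is at most
$e^{-2\lambda y}$. Using our assumption for smaller $y$, we get
\[
\E e^{\lambda\xi_n}\le1+\int_0^\infty\lambda e^{\lambda y}\,\P\{\xi_n>y\}\,dy
\le2+(1+o(1))\,e^{\sigma^2\lambda^2/2}.
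\]
On the other hand, $\lambda^2\tau_n\to0$ and $\lambda\eps_n\le C\beta$, with $C$
independent of $\beta$. For small $\beta$, \eqref{lap} gives
\[
\E e^{\lambda\xi_n}\ge e^{\sigma^2\lambda^2/2}\,e^{\beta^2/2}
\big(1-C\beta^3-o(1)\big).
\]
These bounds are incompatible when $\beta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{t4}$]
The bounds for $V(h)$ are Lemma \ref{l1} and \eqref{Vup}. The equivalence with
(c) follows from parts (iii) and (iv) of Lemma \ref{l2}, with $b_j=2^{-j}h$. If
$F$ is continuous, then $a^3(h)\le\max_jp_j^{1/2}(h)\to0$. By H\"older's
inequality, for $M\ge1\ge h_n$,
\[
\tau_n\le\P\{|X|>M\}+C\big(M/(nh_n)\big)^{1/3}.
\]
So $\eps_n\to0$ when $nh_n\to\infty$, and Lemma \ref{l4} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{t3}$]
By Theorem \ref{t4}, each of the two relations is equivalent to
$\Delta(h_n)\to0$. Consider
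\[
\mathcal I=\{\psi\in L_1(\R):\|\mu*\psi_{h_n}\|\to0\}.
\]
As $\|\mu*\psi_h\|\le\|\psi\|$, this is a closed translation invariant subspace.
We use the Wiener--Ditkin theorem \cite[Section 7.2]{ru}: if the Fourier
transforms of the elements of such a subspace have no common zero in
$\R\setminus\{0\}$, then it contains $L_1^0=\{\psi\in L_1:\int\psi=0\}$.

For $\psi^t=\mathbf 1_{[-t,0)}-\mathbf 1_{[0,t)}$ we have
\[
\mu*\psi^t_h=h^{-1}\big(F(\cdot+th)-2F+F(\cdot-th)\big).
\]
The transforms of $\psi^t$, $t>0$, have no common zero except $0$. So
\eqref{zyg} is equivalent to $L_1^0\subset\mathcal I$.

Now put
\[
A^t=K^2(\cdot+t)-K^2,\qquad B^t=K\,K(\cdot+t)-\rho(t)K^2 .
\]
Both belong to $L_1^0$. After rescaling to $h=1$, their convolutions with $\mu$
are $s_t^2-s^2$ and $ss_t(r_t-\rho(t))+\rho(t)s(s_t-s)$.

Suppose that $L_1^0\subset\mathcal I$. Then, for each $t$, we have
$\|s_t-s\|_2^2\le\|s_t^2-s^2\|\to0$, and hence
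$\int ss_t|r_t-\rho(t)|\to0$. By \eqref{D1}, Lemma \ref{l1} and bounded
convergence, $\Delta(h_n)\to0$.

Conversely, suppose that $\Delta(h_n)\to0$. By Lemma \ref{l2}(i),
$A^t\in\mathcal I$ for all $t$. The same lemma, together with Lemma \ref{l1},
\eqref{D1} and Cauchy's inequality, gives
\[
\int_{-1}^1\|\mu*B^t_{h_n}\|\,dt\le C\Delta^{1/2}(h_n)\to0 .
\]
The integrands are equicontinuous, since $t\mapsto B^t$ is continuous in $L_1$.
Thus $B^t\in\mathcal I$ for all $t$. If $y\ne0$ were a common zero of the
transforms of all $A^t$ and $B^t$, we would have $\widehat{K^2}(y)=0$, and then
$\int K(u)K(u+t)e^{\ii yu}\,du=0$ for all $t$. Transforming in $t$, we would get
$\widehat K(v)\widehat K(y-v)=0$ for all $v$. This is impossible, because
$\widehat K$ is a nonzero entire function. Hence $L_1^0\subset\mathcal I$.

Finally, by equicontinuity, \eqref{zyg} holds uniformly for $t$ in bounded sets.
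If $\liminf h_{n+1}/h_n>0$, every small $h$ equals $th_n$ with $1\le t\le C$,
where $n$ is the first index with $h_n\le h$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{t2}$]
Let $0<\alpha\le1/6$, $p_j=p_j(h_n)$ and $w_j=(1+|jh_n|)^q$. H\"older's
inequality and the moment condition give
\begin{align*}
\tau_n\le n^{-2\alpha}\sum p_j^{1-2\alpha}
&\le n^{-2\alpha}\Big(\sum p_jw_j\Big)^{1-2\alpha}
\Big(\sum w_j^{-(1-2\alpha)/(2\alpha)}\Big)^{2\alpha}\\
&=O\big((nh_n)^{-2\alpha}\big)=o(h_n^{2\alpha}).
\end{align*}

Next we show that $\Delta$ controls $a$. Put $A(h)=h^{1/6}\|\sqrt{g_h}\|_3$. On
the $j$th cell, $g_h\le Ch^{-1}(p_{j-1}+p_j+p_{j+1})$, with $p_j=p_j(h)$. Also,
$p_j$ does not exceed the integral of $g_h$ over that cell and its two
neighbors. Hence $c\,a(h)\le A(h)\le C\,a(h)$.

Let $2\le h/h'\le L$ and $u=\sqrt{g_{h'}}-\sqrt{g_h}$. Then
$\|u\|_\infty^2\le CLh^{-1}A^2(h)$. Since
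$\|u\|_3^3\le\|u\|_2^2\|u\|_\infty$, for every $\theta>0$ we have
\[
h^{1/6}\|u\|_3\le C(L)\,\|u\|_2^{2/3}A^{1/3}(h)
\le\theta A(h)+C(L,\theta)\|u\|_2 .
\]
By Minkowski's inequality and Lemma \ref{l2}(ii),
\begin{equation}\label{rec}
A(h')\le\big((h'/h)^{1/6}+\theta\big)A(h)
+C(L,\theta)\big(\Delta^{1/2}(h)+\Delta^{1/2}(h')\big).
\end{equation}

(c)$\Rightarrow$(a). By Lemma \ref{l2}(iv), $\Delta(h)=O(h^{2\alpha})$. If
$\alpha<1/6$, iterate \eqref{rec} with $h'=h/2$ and
$2^{-1/6}+\theta<2^{-\alpha}$. As $A$ is bounded, this gives
$a(h)=O(h^\alpha)$. If $\alpha=1/6$, the same bound follows from
$a^3(h)\le h^{1/2}\int f^{3/2}$. Thus $\eps_n=O(h_n^\alpha)$. Apply
\eqref{tail} at the point $x_n\sigma/\sqrt{V(h_n)}$ and note that
\[
\log\frac{1-\Phi\big(x_n\sigma/\sqrt{V(h_n)}\big)}{1-\Phi(x_n)}
=O\big((1+x_n^2)\Delta(h_n)\big)\to0 .
\]
This proves (a). The implication (a)$\Rightarrow$(b) is trivial.

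(b)$\Rightarrow$(c). Taking $x_n=1$ and using Theorem \ref{t4}, we see that
$\Delta(h_n)\to0$. We claim that for every $\theta'>0$ there is $C'$ such that
\begin{equation}\label{boot}
\Delta^{1/2}(h_n)\le\theta'A(h_n)+C'h_n^\alpha\quad\text{for all }n .
\end{equation}
Otherwise, along some subsequence, $a^2(h_n)=O(\Delta(h_n))$ and
$h_n^{2\alpha}=o(\Delta(h_n))$. Then $\tau_n=o(\Delta(h_n))$ and
$\Delta^{-1/2}(h_n)=o(h_n^{-\alpha})$, and Lemma \ref{l5} contradicts (b).

Since $\liminf h_{n+1}/h_n>0$, we can extract from $(h_n)$ a sequence $(b_j)$
with $2\le b_j/b_{j+1}\le L$ for some $L$. Insert \eqref{boot} into \eqref{rec},
with $\theta'=\theta/C(L,\theta)$. For $U_j=A(b_j)/b_j^\alpha$ we obtain
\[
(1-\theta)\,U_{j+1}\le\big(2^{\alpha-1/6}+2\theta L^\alpha\big)U_j+C'' .
\]
As $\alpha<1/6$, a small choice of $\theta$ shows that $U_j$ is bounded. By
\eqref{boot}, $\Delta^{1/2}(b_j)=O(b_j^\alpha)$. By Lemma \ref{l2}(iii), $\mu$
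has a density and $\omega(b_j)=O(b_j^\alpha)$. Since $\omega$ is monotone, (c)
follows.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{t5}$]
We write $\Ent$ for both differential and discrete entropy. Let $\psi$ be $G$ or
$U=\mathbf 1_{[0,1)}$. Let $Y=X+hY'$, where $Y'$ has density $\psi$ and is
independent of $X$, and let $J=\lfloor X/h\rfloor$. Given $Y$, the variable $J$
takes at most three values. Given $J$, the density of $Y$ is at most $C/h$ and
is carried by an interval of length $2h$. Therefore
\[
\Ent(\mu*\psi_h)=\Ent(Y\mid J)+\Ent(J)-\Ent(J\mid Y)=-\Def(h)+O(1).
\]
Also $\Def(h')=\Def(h)+O(1)$ for $h\le h'\le2h$, and $\Def(1)=O(1)$. So, for
$L=1$ or $2$,
\begin{equation}\label{tel}
\int_b^L\big(\Ent(\mu*\psi_{2h})-\Ent(\mu*\psi_h)\big)\frac{dh}h
=\Def(b)\log2+O(1).
\end{equation}

\emph{Lower bound.} Let $\bar g$ be the convolution of $g_h$ with the uniform
density on $[-2h,2h]$. For $|y|\le h$ we have $g_h(\cdot-y)\le C\bar g$. Hence
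the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}\big(g_h(\cdot-y)\,\|\,\bar g\big)
\le\int\frac{(g_h(\cdot-y)-\bar g)^2}{\bar g}
\le Cd^2\big(g_h(\cdot-y),\bar g\big)\le C\Delta(h),
\]
by Lemma \ref{l2}(i). Convolution increases entropy, and
$g_{2h}*G_h=g_h*G_{2h}$. Thus
\begin{align*}
\Ent(g_{2h})-\Ent(g_h)&\le\Ent(g_h*G_{2h})-\Ent(g_h)\\
&\le\int\mathrm{KL}\big(g_h(\cdot-y)\,\|\,\bar g\big)G_{2h}(y)\,dy
\le C\Delta(h).
\end{align*}
Now use \eqref{tel} with $\psi=G$.

\emph{Upper bound.} Let $u=\mu*U_h$ and $\tilde u=u(\cdot+h)$, and define
\[
e^2(h)=\int\frac{(u-\tilde u)^2}{u+\tilde u}\le2 .
\]
The density $(u+\tilde u)/2$ is a translate of $\mu*U_{2h}$. The inequality
$(1+y)\log(1+y)+(1-y)\log(1-y)\ge y^2$ therefore gives
$e^2(h)\le4(\Ent(\mu*U_{2h})-\Ent(\mu*U_h))$. By \eqref{tel},
$\int_b^2e^2(h)\,dh/h\le C\Def(b)+C$. It suffices to prove that
\begin{equation}\label{haar}
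\Delta(h)\le C\sum_{j\ge0}2^{-j/4}e^2(2^{1-j}h),
\end{equation}
because $\int_b^1e^2(2^{1-j}h)\,dh/h\le\int_b^2e^2(h)\,dh/h+2j$.

Take $h=1$, denote the sum in \eqref{haar} by $Q$, and put
$m=\frac14\,\mu*\mathbf 1_{[-2,2)}$. Let $\psi$ vanish outside
$[-\frac32,\frac32]$ and have variation at most $C$. Expand it on $[-2,2)$ in
the Haar functions $\chi_I$, which equal $\pm1$ on the two halves of a dyadic
interval $I$:
\[
\psi=\tfrac14\int\psi+\sum_{j\ge0}\ \sum_{|I|=2^{2-j}}c_I\chi_I .
\]
At level $j$,
\[
\sum|c_I|\le\min\{C,2^j\|\psi\|\}\le C2^{j/4}\|\psi\|^{1/4}.
\]
Since $\mu*\mathbf 1_I\le4m$, we also have
$\int(\mu*\chi_I)^2/m\le2^{3-j}e^2(2^{1-j})$. By the inequalities of Minkowski
and Cauchy,
\begin{equation}\label{lin}
\int\Big(\mu*\psi-m\int\psi\Big)^2\Big/m\le C\|\psi\|^{1/2}Q .
\end{equation}

Fix $0<|t|\le1$ and write $\rho=\rho(t)$, $\delta=1-\rho$. Since $\int K\ne0$,
we have $\min\rho(\cdot)>-1$, and so $1-\rho^2\ge c\delta$. On $\{m>0\}$ define
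\[
y_1=\Big|\frac{s^2}{km}-1\Big|+\Big|\frac{s_t^2}{km}-1\Big|,\qquad
y_2=\frac{|\mu*(K-K(\cdot+t))^2-2k\delta m|}m .
\]
By \eqref{lin}, $\int my_1^2\le CQ$ and $\int my_2^2\le C\delta^{1/2}Q$.
Clearly $(s_t-s)^2\le Cmy_1^2$ and $ss_t\le Cm$. Where $y_1>1/2$, it follows
that $ss_tD(r_t,\rho)\le Cmy_1^2$. Where $y_1\le1/2$, we have $ss_t\ge km/2$,
and the identity
\[
2ss_t(\rho-r_t)=\big(\mu*(K-K(\cdot+t))^2-2k\delta m\big)
+2\delta(km-ss_t)-(s_t-s)^2
\]
gives $|r_t-\rho|\le C(y_2+\delta y_1)+Cy_1^2$. Apply \eqref{D1} if the last
term is the larger one, and the second bound in \eqref{D2} otherwise. In all
cases,
\[
ss_tD(r_t,\rho)\le Cm\big(y_1^2+\delta^{-1/2}y_2^2\big).
\]
Lemma \ref{l1} now yields \eqref{haar}.
\end{proof}

We return to the densities of \cite{z2}. In Examples 1--3 we assume
$nh_n^2\to\infty$ and use the inequality
$\omega^2(h)\le\sup_{|t|\le h}\|f(\cdot+t)-f\|$. Since $d^2$ is convex,
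condition (c) passes to finite mixtures, whether or not the supports are
disjoint.\medskip

\noindent{\bf Example 1.} Let $f$ vanish outside $[0,1]$ and be H\"older
continuous of order $\gamma\le1$ on $[0,1]$. Then $\omega^2(h)=O(h^\gamma)$, so
\eqref{md} holds for
\[
x_n=o\big(h_n^{-\min\{\gamma/2,\,1/6\}}\big),
\]
whatever the number and the orders of the zeroes of $f$. The exponent in
\cite[Example 1]{z2} is at most $\gamma/6$ and depends on the order of the zero.

Roughness alone can restrict the zone. Let $\gamma<1/6$, let $c$ be small, and
let $f(x)=1+c\sum_{j\ge0}2^{-\gamma j}\cos(2^{j+1}\pi x)$ on $[0,1]$. This
density is bounded away from zero and infinity on $[0,1]$, and Parseval's
identity gives $\omega(h)\asymp h^\gamma$. If $\liminf h_{n+1}/h_n>0$, then (a)
holds exactly for $\alpha\le\gamma$.\medskip

\noindent{\bf Example 2.} Let $f$ vanish for $x<1$, be H\"older continuous of
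order $\gamma\le1$ on $[1,\infty)$, and satisfy $f(x)\le Cx^{-p}$ with $p>1$.
Then
\[
\omega^2(h)\le Ch+C\int_1^\infty\min\{h^\gamma,x^{-p}\}\,dx
=O\big(h^{\gamma(p-1)/p}\big),
\]
and $\E|X|^q<\infty$ for $q<p-1$. Thus (a) holds for every
$\alpha<\min\{\gamma(p-1)/(2p),\,1/6\}$. The exponent in \cite[Example 2]{z2}
is at most $\min\{\gamma(p-1)/(6p),\,1/24\}$, and a lower bound on $f$ is
required there.\medskip

\noindent{\bf Example 3.} Let $f(x)=(1-v)x^{-v}$ on $(0,1]$, where $0<v<1$.
Then $\omega^2(h)=O(h^{1-v})$. For $v<2/3$ we have $f\in L_{3/2}$, and
\eqref{md} holds for $x_n=o(h_n^{-1/6})$. For $v>2/3$ it holds for
\[
x_n=o\big(h_n^{-(1-v)/2}\big),
\]
and here the symbol $o$ cannot be replaced by any fixed constant. Indeed, Lemma
\ref{l2}(i) with $t=3h$ gives $\Delta(h)\ge c\,\mu[0,h]=ch^{1-v}$. Moreover,
$a^2(h)=O(h^{1-v})$ and $\tau_n=o(h_n^{1/3})$, so Lemma \ref{l5} applies. The
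exponent in \cite[Example 3]{z2} is at most $(1-v)^2/(6(1+2v))$.\medskip

\noindent{\bf Example 4.} Let $nh_n\to\infty$. Suppose that $X\in[0,1]$ has
independent binary digits, the $j$th being $1$ with probability $\frac12+c_j$,
where $|c_j|\le\frac14$, $c_j\to0$ and $\sum c_j^2=\infty$. Then $F$ is
continuous, and $\mu$ is singular by Kakutani's theorem \cite{kak}. For
singular functions which are smooth in the uniform sense, see Kahane
\cite{kah}.

Let $\psi=\mathbf 1_{[-1,0)}-\mathbf 1_{[0,1)}$ and $2^{-l-1}<h\le2^{-l}$. Fix
$L$, and let $\mu'$ be the law obtained by making all digits after the $(l-L)$th
fair. We can couple $\mu$ and $\mu'$ so that the first $l+L$ digits agree with
probability $1-o(1)$ as $h\to0$. Hence
$\|(\mu-\mu')*\psi_h\|\le C2^{-L}+o(1)$. The density of $\mu'$ has variation at
most $2^{l-L+1}$, so $\|\mu'*\psi_h\|\le C2^{-L}$. As $L$ is arbitrary,
\eqref{zyg} holds. Thus $\xi_n\to_d\sigma Z$ although there is no density. Under
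the bandwidth conditions of Theorem \ref{t2}, no zone of power size is
possible.

For Cantor's middle-thirds law, self-similarity gives $V(h)=V(3h)$ for
$h\le1/3$. Lemma \ref{l2}(i) with $t=3$ shows that $\Delta\ge c>0$ on
$[1/3,1]$, and hence on $(0,1]$. If $h_n$ runs through numbers of the form
$3^{-j}h_0$ with $h_0\le1$, then $\xi_n$ is asymptotically normal with variance
$V(h_0)>\sigma^2$.

\end{document}
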